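\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\wh{\widehat w}
\def\eps{\varepsilon}

\begin{document}
\title{\bf When Does Multi-Epoch Training Help, and by How Much?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been proposed that repeated passes of stochastic gradient descent (SGD) improve the risk of non-convex least squares from $1/n$ to $1/n^2$, where $n$ is the sample size. We determine when this happens and whether the repetition is needed. We allow arbitrary smooth models in any dimension, and assume only a bound on the learning curve of gradient flow with infinite data. If the risk on this curve decays as $\tau^{-p}$ with $p>2$, then $t$ steps of SGD with the best constant learning rate have worst-case risk $\widetilde\Theta(1/t+1/n^2)$. Thus epochs keep helping until there are about $n$ of them. Decaying the learning rate does not shorten this process, and no algorithm can beat $1/n^2$. However, a single pass with an increasing learning rate already attains $1/n^2$. The exponent $p=2$ is a sharp threshold: for every $p<2$, the optimal risk over all algorithms is only $(\log n)^{-2p/(2-p)}$, and one pass attains this rate too.
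\end{abstract}

\section{Introduction}
Let a model $f(w;x)$, possibly nonlinear in its parameters $w\in\R^d$, be fitted by least squares:
\begin{align}
\min_{w\in\R^d}F_S(w):=\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad \ell(w;z):=\frac12\big(f(w;x)-y\big)^2 .
\end{align}
The examples $z_i=(x_i,y_i)$ in the sample $S$ are drawn independently from a distribution $P$. SGD selects an example $z_{(k)}$ at step $k$ and sets
\begin{align}\label{sgd}
w_{k+1}=w_k-\eta_k\nabla\ell(w_k;z_{(k)}).
\end{align}
Its output is judged by the {\bf population risk} $F(w):=\E_{z\sim P}[\ell(w;z)]$. Our interest is in the case $\inf F=0$, where $F$ is also the {\bf excess risk}.

\citet{xu} asked why many epochs of (\ref{sgd}) generalize better than one. They assume that $F$ is smooth and satisfies the Polyak-\L ojasiewicz (PL) condition, that $\min F=0$, and that the training residuals stay sparse. They state a bound of $\widetilde O(1/n)$ after one epoch, and a bound of $\widetilde O(1/t+1/n^2)$ after $t$ steps, which levels off at $n$ epochs. Both are upper bounds, and these assumptions do not in fact confine the first epoch to the rate $1/n$. If $F$ is $L$-smooth and $\mu$-PL with $\min F=0$, and $\|\nabla f\|\le G$, then a step on a fresh example multiplies $\E F$ by at most $1-2\eta\mu+\eta^2LG^2$. One pass therefore converges exponentially \citep{bassily,vaswani}.

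Other analyses of data reuse need more structure. For linear models with label noise, several passes attain optimal rates that are slower than $1/n$ \citep{linrosasco,pillaud}. For noiseless linear models, one-pass rates faster than $1/n$ are known under regularity conditions on both the target and the features \citep{berthier,varre}. \citet{zhang} obtain $1/n^2$-type bounds under strong convexity, and \citet{kovacevic} separate full-batch from one-pass training in a single-index model. For general non-convex losses, the stability bounds of \citet{hardt} require learning rates of order $1/k$. This leaves the following question:
\begin{center}
\bf What can $n$ examples achieve for a non-convex model,\\ and how much of it is owed to repeating them?
\end{center}
We make no assumption on the landscape. Instead we take as given how well training would work with infinite data, as in the empirical study of \citet{nakkiran}. Suppose that gradient flow on $F$ has root-mean-square error at most $\min\{1,a\tau^{-q}\}$ at time $\tau$, so that its risk decays with exponent $p=2q$. We prove that the dimension-free minimax risk, over all learning algorithms, is as follows.
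\begin{center}
\begin{tabular}{l|ccc}
 & $q>1$ & $q=1,\ a>1/2$ & $q<1$\\ \hline
smooth nonlinear models & $n^{-2}$ & $n^{-2/(1+2a)+o(1)}$ & $(\log n)^{-2q/(1-q)}$\\
linear models & $n^{-2}$ & $n^{-2+o(1)}$ & $n^{-2q}$
\end{tabular}
\end{center}
For $q>1$, we prove that the trade-off $1/t+1/n^2$ of \citet{xu} holds without the PL and sparsity assumptions, and that it is the best possible for non-increasing learning rates. We also prove that every entry of the table is attained in a single pass with an increasing learning rate, that is, with {\bf warm-up}.

Several ingredients have precedents. \citet{richards} control the negative curvature of the squared loss by the residual, and \citet{amir} compare empirical and population trajectories for convex losses. The closest work is that of \citet{glasgow} on one-hidden-layer networks. They use the integrability of $\sqrt F$ along the population dynamics to show that polynomially many neurons and examples suffice when $p>2$. Learning rates inversely proportional to the noise level were studied by \citet{zhangmoment}. To our knowledge, the sharp non-convex rates, the necessity of the threshold $p=2$, and the exchange of $n$ epochs for warm-up are new.

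\section{Preliminaries and Notations}
Write $R(w;z)=f(w;x)-y$ for the residual, and let $n\ge2$. The \emph{population flow} is the solution of $v'(\tau)=-\nabla F(v(\tau))$ with $v(0)=w_0$. Let $H\in[0,1]$, and let $r:[0,\infty)\to(0,1]$ be continuous and non-increasing.

\begin{ass}\label{ass}
The problem $(f,P,w_0)$ has the following two properties.
\begin{itemize}
\item[(i)] For every $x$, we have $\|\nabla f(\cdot;x)\|\le1$, and $\nabla f(\cdot;x)$ is $H$-Lipschitz.
\item[(ii)] For every $\tau\ge0$, we have $\sqrt{2F(v(\tau))}\le r(\tau)$.
\end{itemize}
\end{ass}
We denote by $\C(H,r)$ the class of all such problems, in all dimensions. Other constants in (i) reduce to these by rescaling $f$, $y$ and $w$. Unlike \citet{xu}, we require smoothness of the model and not only of $F$. Property (i) gives
\begin{align}\label{basic}
\|\nabla F(w)\|\le\sqrt{2F(w)},\qquad \|\nabla F(w')-\nabla F(w)\|\le\big(1+\sqrt{2F(w)}\big)\|w'-w\|,
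\end{align}
so the flow exists and is unique.

Property (ii) concerns a single trajectory. The PL condition with $\min F=0$ and $F(w_0)\le1/2$ implies it with $r(\tau)=e^{-\mu\tau}$. We write $r_{a,q}(\tau)=\min\{1,a\tau^{-q}\}$ for $a,q>0$. In linear regression, curves of this form arise from the usual source conditions.

For a horizon $T$, define
\begin{align}
\Lambda(\tau)=H\int_0^\tau r,\qquad \psi(\tau)=r(\tau)\,e^{\Lambda(T)-\Lambda(\tau)},\qquad \Phi=1+\int_0^T\psi .
\end{align}
The function $\psi$ measures the noise at time $\tau$ multiplied by its later amplification. It is non-increasing, and on $[0,T]$,
\begin{align}\label{psi}
e^{\Lambda(T)-\Lambda(\tau)}=1+H\int_\tau^T\psi,\qquad r\le\psi\le\Phi .
\end{align}
We have $\Phi\le\exp(\int_0^Tr)$, with equality when $H=1$.

\begin{definition}[SGD and its output]
One-pass SGD uses $z_{(k)}=z_{k+1}$ for $t\le n$ steps. Multi-pass SGD draws each $z_{(k)}$ independently and uniformly from $S$, and $t$ steps count as $t/n$ epochs. Let $\tau_k=\sum_{j<k}\eta_j$ and $T=\tau_t$. The output is $\wh=w_K$, where $[\tau_K,\tau_{K+1})$ contains an independent uniform point of $[T/2,T)$.
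\end{definition}

\section{Main Results}
We begin with a limitation of SGD without warm-up. In particular, it confines the first epoch to the rate $1/n$.

\begin{thm}[Non-increasing Learning Rates]\label{thm:slow}
For all $a,q>0$ there is $c>0$ with the following property. For any $n$, $t$ and $1\ge\eta_0\ge\dots\ge\eta_{t-1}>0$, there is a problem in $\C(1,r_{a,q})$ on which multi-pass SGD, and one-pass SGD if $t\le n$, satisfy
\[
\Pr\big(F(\wh)\ge c/t\big)\ge c .
\]
The same holds for the last iterate.
\end{thm}

Next we show that further epochs help. The bound does not involve the dimension or the capacity of the model.

\begin{thm}[Multiple Epochs]\label{thm:multi}
For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Under Assumption~\ref{ass}, run multi-pass SGD with a constant learning rate $\eta\le1/6$ and $T=\eta t\ge1$. Let $\eps=(\eta+1/n)\Phi^2$. If $H^2T\eps\le1/C$, then with probability at least $1-\delta$,
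\[
F(\wh)\le C\left(r(T/3)^2+\frac{\eps}{T}+\frac{\eps\log n}{n}\right).
\]
\end{thm}

\begin{cor}\label{cor}
Suppose also that $A=\int_0^\infty r<\infty$. There are $c,C>0$, depending only on $A$ and $\delta$, such that for $n,t\ge C$ the learning rate $\eta=c\min\{\sqrt t,n\}/t$ gives, with probability at least $1-\delta$,
\[
F(\wh)\le C\left(\frac1t+\frac{\log^2n}{n^2}\right).
\]
\end{cor}

{\bf Remark.} The proofs show why epochs help. While the residuals are still large, the noise of SGD displaces the iterate from the flow by a squared distance of order $\eta$. Part of this displacement can survive until time $T$, at a cost of $\eta/T=1/t$ in risk. More epochs allow $\eta$ to be small while $T$ is large. The sample itself causes a squared displacement of order $1/n$, so the gain stops at $\eta\approx1/n$ and $T\approx n$.

This explanation suggests that the learning rate needs to be small only while the residuals are large. The next theorem confirms it.

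\begin{thm}[One Epoch with Warm-up]\label{thm:warm}
For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Under Assumption~\ref{ass}, let $1\le T\le n/14$ and $H^2T\Phi^2\le n/C$. Run one-pass SGD with the non-decreasing learning rates
\begin{align}\label{warm}
\eta_k=\min\left\{\frac16,\ \frac{4\Phi}{n\,\psi(\tau_k)}\right\},
\end{align}
shortening the last step so that it ends at time $T$. This takes at most $n$ steps, and with probability at least $1-\delta$,
\[
F(\wh)\le C\left(r(T/3)^2+\frac{\Phi^2}{nT}\right).
\]
\end{thm}

Finally, we compare with all algorithms. An algorithm is any randomized map from $(f,w_0,S)$ to $\R^d$, with no limit on passes, memory or computation.

\begin{thm}[Optimal Rates]\label{thm:minimax}
Fix $a,q>0$ and $\delta\in(0,1)$, let $n$ be sufficiently large, and define
\[
\mathcal R_n=\begin{cases}n^{-2},&q>1,\\ n^{-2/(1+2a)},&q=1,\\ (\log n)^{-2q/(1-q)},&q<1.\end{cases}
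\]
\begin{itemize}
\item[(i)] On every problem in $\C(1,r_{a,q})$, one-pass SGD with warm-up has risk $O(\mathcal R_n)$ with probability at least $1-\delta$. So does multi-pass SGD with $\eta=1/n$ and at most $n$ epochs, up to a factor $\log n$ when $q>1$.
\item[(ii)] If $q\ne1$, then for every algorithm there is a problem in $\C(1,r_{a,q})$ on which its risk is $\Omega(\mathcal R_n)$ with probability at least $1/2$. If $q=1$ and $a>1/2$, the same holds with $\Omega(n^{-\epsilon}\mathcal R_n)$ for every fixed $\epsilon>0$.
\end{itemize}
The hard problems have $16n+1$ parameters. For $q>1$ they are linear, and their flows converge exponentially.
\end{thm}

{\bf Remark.} For $q>1$, non-increasing learning rates need $\Omega(n)$ epochs to reach the risk that warm-up reaches in one. For $q<1$, the flow reaches risk $\epsilon$ in time polynomial in $1/\epsilon$, yet every algorithm needs $\exp(\Omega(\epsilon^{-(1-q)/(2q)}))$ examples in the worst case. The case $q=1$ shows that the constant $2$ in $\Phi^2=e^{2\Lambda(T)}$ cannot be lowered.

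\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:slow}}
Let $w=(s,u)\in\R^2$ and $w_0=(s_0,0)$, where $s_0>0$ is a sufficiently small constant depending on $a$ and $q$. Let $x$ be a uniform sign, let $y=0$, and let
\[
f(w;x)=c_0\,\omega(w)\big(s+xu(s+\lambda)\big).
\]
Here $\omega$ is smooth, compactly supported and equal to $1$ on $[-2,2]^2$. The universal constant $c_0\le1/2$ is chosen so that Assumption~\ref{ass}(i) holds with $H=1$ for all $\lambda\in[0,1]$. Put
\[
h_k=c_0^2\eta_k\le1/4,\qquad T'=c_0^2T,\qquad \lambda=s_0/\sqrt{1+T'} .
\]
On $[-1,1]^2$,
\begin{align}\label{risk2d}
2F(w)=c_0^2\big(s^2+u^2(s+\lambda)^2\big)\ge c_0^2\max\{s^2,\ u^2\lambda^2/2\}.
\end{align}
The flow is $v(\tau)=(s_0e^{-c_0^2\tau},0)$, so Assumption~\ref{ass}(ii) holds for small $s_0$.

\paragraph{Linearization.} Let $x_k$ be the sign used at step $k$, and define
\[
\bar s_k=s_0\prod_{j<k}(1-h_j),\quad p_k=s_k-\bar s_k,\quad \beta_k=h_k\bar s_k(\bar s_k+\lambda),\quad Z_k=-\sum_{j<k}\beta_jx_j .
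\]
While $w_k\in[-1,1]^2$, the update (\ref{sgd}) reads
\begin{align*}
p_{k+1}&=(1-h_k)p_k-h_k\xi_k,\qquad\text{for some }|\xi_k|\le3|u_k|(|s_k|+\lambda),\\
u_{k+1}&=u_k-h_kx_ks_k(s_k+\lambda)-h_ku_k(s_k+\lambda)^2 .
\end{align*}
Suppose inductively that $w_j\in[-1,1]^2$ for $j<k$, and that $M=\max_{j<k}|u_j|\le1/6$. For a sequence $b$, write $\|b\|_h^2=\sum_{j<k}h_jb_j^2$. Then $\|\bar s\|_h\le s_0$ and $\|\lambda\|_h\le s_0$, so $Q:=\||s|+\lambda\|_h\le2s_0+\|p\|_h$. By convexity, $p_{j+1}^2\le(1-h_j)p_j^2+h_j\xi_j^2$. Summing gives $p_k^2+\|p\|_h^2\le9M^2Q^2$. Hence $Q\le4s_0$, and both $|p_k|$ and $\|p\|_h$ are at most $12Ms_0$. By Cauchy--Schwarz,
\[
|u_k-Z_k|\le\|p\|_h(Q+s_0)+MQ^2\le76Ms_0^2 .
\]
Since $|Z_k|\le2s_0^2$, we get $|u_k|\le15s_0^2$ and $|s_k|\le3s_0$, which continues the induction. With $Z_k^*=\max_{j\le k}|Z_j|$, it also follows that $M\le2Z_k^*$. Thus, for all $k$,
\begin{align}\label{lin}
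|u_k-Z_k|\le152s_0^2Z_k^*,\qquad |p_k|\le180s_0^3 .
\end{align}

\paragraph{The early noise survives.} If $T'\le4$, then $\bar s_k\ge e^{-8}s_0$ for all $k$. By (\ref{risk2d}) and (\ref{lin}), every iterate then has risk at least a constant.

Now let $T'>4$, and fix $k$ to be $t$ or a possible value of $K$. The signs $x_j$ are i.i.d.\ with some mean $\bar x$, conditionally on $S$ in the multi-pass case. Therefore
\[
N^2:=\E Z_k^2=\bar x^2\Big(\sum_{j<k}\beta_j\Big)^2+(1-\bar x^2)\sum_{j<k}\beta_j^2\ \ge\ \sum_{j<k}\beta_j^2 .
\]
For $j\le k$, the mean of $Z_j$ is at most $N$ in absolute value, and the centered increments are bounded by $2\beta_j$. The inequalities of Hoeffding and Doob give $\E(Z_k^*)^4=O(N^4)$. By the Paley--Zygmund and Markov inequalities, there are universal $c_1,C_1>0$ such that $|Z_k|\ge N/2$ and $Z_k^*\le C_1N$ hold together with probability at least $c_1$. On this event, (\ref{lin}) gives $|u_k|\ge N/4$ for small $s_0$.

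Let $J$ be the first index with $\sum_{j<J}h_j\ge1$, and note that $J\le k$. Because the learning rates do not increase, each $j<J$ satisfies
\[
h_j\ge h_J\ge(T'-5/4)/t\ge T'/(2t).
\]
Also $\bar s_j\ge e^{-2}s_0$ for these $j$. Thus $N^2\ge e^{-8}s_0^4T'/(2t)$, and (\ref{risk2d}) yields $F(w_k)\ge c_0^2\lambda^2N^2/64\ge c/t$. \qed

\subsection{A Tracking Lemma}
Both upper bounds follow from one lemma. Let $\mu$ be the distribution from which SGD samples. It is $P$ for one pass. For multiple passes it is the empirical distribution, and we condition on $S$. Assume that all $\eta_k\le1/6$, and define
\begin{gather*}
v_k=v(\tau_k),\qquad e_k=w_k-v_k,\qquad \rho_k=\sqrt{2F(v_k)},\qquad \bar g_k=(v_k-v_{k+1})/\eta_k,\\
\Delta_k(z)=R(w_k;z)-R(v_k;z),\qquad D_k=\E_\mu\Delta_k^2 .
\end{gather*}
The following quantities depend on $\mu$ but not on the iterates:
\begin{gather*}
m_k=\E_\mu|R(v_k;z)|,\qquad b_k=\|\E_\mu\nabla\ell(v_k;z)-\bar g_k\|,\qquad W_k=\exp\Big(H\sum_{j=k}^{t-1}\eta_jm_j\Big),\\
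B=\sum_{k<t}\eta_kW_kb_k,\qquad V=3\sum_{k<t}\eta_k^2W_k^2\big(\E_\mu R(v_k;z)^2+\rho_k^2\big).
\end{gather*}

\begin{lem}\label{lem:track}
Let $L>0$ satisfy $8(B^2+V)\le\delta L$ and $H^2LT\le2$. Then with probability at least $1-\delta$, we have $\max_k\|e_k\|^2\le L$ and $\sum_{k<t}\eta_kD_k\le L$.
\end{lem}
\begin{proof}
Fix $z$. Both $\langle\nabla f(w_k;x),e_k\rangle$ and $\langle\nabla f(v_k;x),e_k\rangle$ are within $H\|e_k\|^2/2$ of $\Delta_k$. Hence
\begin{align*}
\langle\nabla\ell(w_k;z)-\nabla\ell(v_k;z),e_k\rangle
&\ge\Delta_k^2-\tfrac H2\|e_k\|^2\big(2|R(v_k;z)|+|\Delta_k|\big)\\
&\ge\tfrac34\Delta_k^2-H|R(v_k;z)|\,\|e_k\|^2-\tfrac14H^2\|e_k\|^4 .
\end{align*}
We have $e_{k+1}=e_k-\eta_k(\nabla\ell(w_k;z_{(k)})-\bar g_k)$. Since $\|\bar g_k\|\le\rho_k$ by (\ref{basic}),
\[
\|\nabla\ell(w_k;z)-\bar g_k\|^2\le3\big(\Delta_k^2+R(v_k;z)^2+\rho_k^2\big).
\]
Let $\E_k$ denote expectation given the past. Expanding the square and using $3\eta_k\le1/2$ gives
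\begin{align*}
\E_k\|e_{k+1}\|^2+\eta_kD_k\le{}&\big(1+2\eta_kHm_k+\tfrac12\eta_kH^2\|e_k\|^2\big)\|e_k\|^2\\
&+2\eta_kb_k\|e_k\|+3\eta_k^2\big(\E_\mu R(v_k;z)^2+\rho_k^2\big).
\end{align*}
Put $X_k=W_k^2\|e_k\|^2$ and multiply by $W_{k+1}^2$. We use $W_{k+1}\ge1$, $(1+2\eta_kHm_k)W_{k+1}^2\le W_k^2$ and $2\sqrt{X_k}\le X_k/B+B$; if $B=0$, the terms with $b_k$ are absent. Whenever $X_k\le L$, we obtain
\[
\E_kX_{k+1}+\eta_kD_k\le(1+a_k)X_k+d_k,\qquad a_k=\frac{\eta_k}{T}+\frac{\eta_kW_kb_k}{B},
\]
where $\sum_ka_k\le2$ and the numbers $d_k\ge0$ sum to $B^2+V$.

Let $\nu$ be the first index with $X_\nu>L$, and let $Y_k=X_{k\wedge\nu}+\sum_{j<k\wedge\nu}\eta_jD_j$. Then $\E Y_{k+1}\le(1+a_k)\E Y_k+d_k$, so $\E Y_t\le e^2(B^2+V)\le\delta L$. By Markov's inequality, $Y_t\le L$ with probability at least $1-\delta$. On this event $\nu>t$, and both claims follow.
\end{proof}

We record three estimates for later use. First, any non-increasing $\chi\ge0$ satisfies $\sum_{j\ge k}\eta_j\chi(\tau_j)\le\int_{\tau_k}^T\chi+\chi(\tau_k)/6$. With $U_k=e^{\Lambda(T)-\Lambda(\tau_k)}$, this gives
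\begin{align}\label{sums}
\exp\Big(H\sum_{j\ge k}\eta_j\rho_j\Big)\le2U_k,\qquad \rho_kU_k\le\psi(\tau_k),\qquad\sum_k\eta_k\psi(\tau_k)\le2\Phi .
\end{align}
Second, $\bar g_k$ is the average of $\nabla F(v(\tau))$ over $[\tau_k,\tau_{k+1}]$, and the integral of $\|v'\|^2$ over this interval is $(\rho_k^2-\rho_{k+1}^2)/2$. By (\ref{basic}) and Cauchy--Schwarz,
\begin{align}\label{disc}
\|\nabla F(v_k)-\bar g_k\|\le2\int_{\tau_k}^{\tau_{k+1}}\|v'\|\le2\min\Big\{\eta_k\rho_k,\ \sqrt{\eta_k\rho_k(\rho_k-\rho_{k+1})}\Big\}.
\end{align}
Third, $\Pr(K=k)\le2\eta_k/T$, and $\tau_K\ge T/3$ when $T\ge1$. On the event of Lemma~\ref{lem:track}, with probability at least $1-\delta$ over $K$,
\begin{align}\label{out}
D_K\le\frac{2L}{\delta T},\qquad F(\wh)\le r(T/3)^2+\E_P\Delta_K^2 .
\end{align}
In the next two proofs, a bounded number of events each fail with probability at most $\delta$. Rescaling $\delta$ then gives the stated confidence.

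\subsection{Proof of Theorem~\ref{thm:multi} and Corollary~\ref{cor}}
\paragraph{Tracking.} The points $v_k$ do not depend on $S$. Taking expectations over $S$ and using (\ref{disc}), we get
\[
\E(m_k-\rho_k)_+\le\frac{\rho_k}{\sqrt n},\qquad \E b_k\le\Big(\frac1{\sqrt n}+2\eta\Big)\rho_k,\qquad \E\,\E_\mu R(v_k;z)^2=\rho_k^2 .
\]
By (\ref{sums}), the sum $H\sum_k\eta(m_k-\rho_k)_+$ has mean at most $2H\Phi/\sqrt n\le2/\sqrt C$. For large $C$ it is at most $1$ with probability $1-\delta$, and then $W_k\le6U_k$ for all $k$.

If $W_k$ is replaced by $6U_k$ in $B$ and $V$, then by (\ref{psi}) and (\ref{sums}) their means are $O((n^{-1/2}+\eta)\Phi)$ and $O(\eta\Phi^2)$. By Markov's inequality, $B^2+V=O(\eps/\delta^2)$ except with probability $3\delta$. So Lemma~\ref{lem:track} applies with $L$ of order $\eps/\delta^3$, and its condition $H^2LT\le2$ holds for large $C$.

\paragraph{Generalization.} It remains to pass from $D_K$ to $\E_P\Delta_K^2$. Condition on $K$, and let $J=\nabla f(v_K;x)$, $\Sigma=\E_PJJ^\top$ and $\widehat\Sigma=\E_\mu JJ^\top$. We claim that, with probability at least $1-\delta$,
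\begin{align}\label{cov}
\Sigma\preceq2\widehat\Sigma+\lambda I,\qquad\lambda=C'(\delta)\log n/n .
\end{align}
This standard fact follows from the matrix Bernstein inequality \citep[Theorem 7.7.1]{tropp}. It states that if $M_i$ are independent centered symmetric matrices with $M_i\preceq L_0I$ and $\sum_i\E M_i^2\preceq V_0$, then for $s\ge\|V_0\|^{1/2}+L_0/3$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_iM_i\Big)\ge s\Big)\le\frac{4\,\mathrm{tr}V_0}{\|V_0\|}\exp\Big(\frac{-s^2/2}{\|V_0\|+L_0s/3}\Big).
\]
We may assume $\|\Sigma\|>\lambda$, since otherwise (\ref{cov}) is trivial. With $Q=(\Sigma+\lambda I)^{-1/2}$, take $M_i=Q(\Sigma-J_iJ_i^\top)Q/n$, $L_0=1/n$, $V_0=Q\Sigma Q/(n\lambda)$ and $s=1/2$. The probability is at most $(8/\lambda)e^{-n\lambda/16}\le\delta$, which proves (\ref{cov}).

Since $|\Delta_K-\langle J,e_K\rangle|\le HL/2$ for every $z$, inequality (\ref{cov}) gives
\[
\E_P\Delta_K^2\le8D_K+2\lambda L+3H^2L^2\le8D_K+2\lambda L+6L/T .
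\]
Together with (\ref{out}), this proves the theorem.

For the corollary, we have $T=c\min\{\sqrt t,n\}$, $\Phi\le e^A$ and $r(T/3)\le3A/T$. Moreover $T\eps\le(c^2+c)e^{2A}$, so the theorem applies for small $c$. It gives a risk of order $T^{-2}+\log n/(nT)$, which is $O(1/t+\log^2n/n^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:warm}}
By (\ref{sums}), at most $n/2$ steps have $\eta_k\psi(\tau_k)=4\Phi/n$. At most $6T$ steps have $\eta_k=1/6$. Hence $t\le n/2+6T+1\le n$.

Here $\mu=P$, so $m_k\le\rho_k$ and $W_k\le2U_k$. By (\ref{psi}) and (\ref{warm}),
\[
\eta_kU_k\rho_k\le\frac{4\Phi}n,\qquad \eta_kU_k\le\eta_k\big(1+HT\psi(\tau_k)\big)\le1+\frac{4HT\Phi}{n}\le5 .
\]
The last step uses $(HT\Phi/n)^2=(H^2T\Phi^2/n)(T/n)\le1$. The first inequality gives $V=O(\Phi^2/n)$. Together with (\ref{disc}), it also gives $b_k^2\le16(\Phi/n)(\rho_k-\rho_{k+1})$. Therefore
\begin{align*}
B^2\overset{(a)}{\le}n\sum_k(2\eta_kU_k)^2b_k^2
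&\le1600\,\Phi\sum_k\min\Big\{1,\frac{\Phi}{n\rho_k}\Big\}^2(\rho_k-\rho_{k+1})\\
&\overset{(b)}{\le}1600\,\Phi\int_0^\infty\min\Big\{1,\frac{\Phi}{n\rho}\Big\}^2d\rho=\frac{3200\,\Phi^2}{n},
\end{align*}
where (a) is Cauchy--Schwarz, and (b) holds because the integrand is non-increasing. Lemma~\ref{lem:track} now applies with $L$ of order $\Phi^2/(\delta n)$. Since $D_K=\E_P\Delta_K^2$, the result follows from (\ref{out}). \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bounds.} For $H=1$, Theorem~\ref{thm:warm} gives a risk of $O(r(T/3)^2+T^{-2})$ whenever $T\ge1$ and $Te^{2\Lambda(T)}\le n/C$, for a large enough $C$. We choose $T$ as follows, with a small constant $c$.
\begin{itemize}
\item If $q>1$, then $\Lambda$ is bounded. Take $T=cn$.
\item If $q=1$, then $\Lambda(T)=a\log T+O(1)$. Take $T=cn^{1/(1+2a)}$.
\item If $q<1$, then $\Lambda(T)\le aT^{1-q}/(1-q)$. Take $T=(c\log n)^{1/(1-q)}$.
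\end{itemize}
For multi-pass SGD, apply Theorem~\ref{thm:multi} with $\eta=1/n$ and $\lfloor T\rfloor$ epochs. The additional term is $O(\log n/(nT))$. This proves (i).

\paragraph{Reduction to decoding.} From now on let $d=16n$. By the Gilbert--Varshamov bound, there is a set $\Theta\subset\{\pm1\}^d$ with $|\Theta|\ge e^{d/8}$ whose elements differ pairwise in at least $d/4$ coordinates. Write $\hat\theta=\theta/\sqrt d$, and let $\mathbf e_i$ be the standard basis vectors.

\begin{lem}\label{lem:decode}
Let $(P_\theta)_{\theta\in\Theta}$ be distributions for one model $f$ and one $w_0$, with risks $F_\theta$. Suppose that each example is a fixed function of a random seed independent of $\theta$ and of at most two coordinates of $\theta$ selected by the seed. Suppose also that $F_\theta(w)\ge\frac{\alpha^2}{4d}\|\Psi(w)-\theta\|^2$ for a fixed map $\Psi$. Then every algorithm has, for some $\theta$, risk at least $\alpha^2/16$ with probability at least $1/2$.
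\end{lem}
\begin{proof}
Distinct elements of $\Theta$ are at distance at least $\sqrt d$. So each $w$ has $F_\theta(w)<\alpha^2/16$ for at most one $\theta$. Given the seeds and the randomness of the algorithm, there are at most $4^n$ possible outputs. For uniform $\theta$, the probability of success is thus at most $4^ne^{-2n}\le1/2$.
\end{proof}

\paragraph{Lower bound for $q>1$.} Let $w=(s,u)\in\R\times\R^d$, $w_0=0$ and $f(w;x)=\langle w,x\rangle$. Draw $i\in[d]$ uniformly, and let $x$ be $(1,\theta_i\mathbf e_i)/\sqrt2$ or $(0,\mathbf e_i)$ with equal probability. The plane spanned by $(1,0)$ and $(0,\hat\theta)$ is invariant under $\E xx^\top$, which acts on it as
\[
\frac14\begin{pmatrix}1&d^{-1/2}\\ d^{-1/2}&3/d\end{pmatrix}.
\]
The top eigenvalue $\lambda$ lies in $[1/4,1]$. Its eigenvector is $(1,\zeta)$, where $\zeta=d^{-1/2}/(4\lambda-3/d)\in[1/(4\sqrt d),1]$.

Let $y=\langle w_*,x\rangle$ with $w_*=g_0(1,\zeta\hat\theta)$. Then $v(\tau)=(1-e^{-\lambda\tau})w_*$, so $\sqrt{2F_\theta(v(\tau))}\le2g_0e^{-\tau/4}\le r_{a,q}(\tau)$ for a small constant $g_0>0$. The inputs of the second kind show that $F_\theta(w)\ge\|u-\alpha\theta\|^2/(4d)$, where $\alpha=g_0\zeta/\sqrt d\ge g_0/(4d)$. Lemma~\ref{lem:decode} gives the bound $\Omega(n^{-2})$.

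\paragraph{The model for $q\le1$.} In the previous problem, the flow moves a distance of order $d^{-1/2}$ in the direction $\hat\theta$, which the sample cannot identify. We now use negative curvature to amplify this motion.

Fix $\kappa\in(0,1/2]$ and let $a'=a/(1+\kappa)$. If $q=1$, take $\kappa$ small enough that $a'\ge1/2$. Let $\gamma(p)=q(p/a')^{1/q}$, and choose $g_0\in(0,1/2]$ so that $\gamma\le1/16$ and $\gamma'\le2$ on $[0,g_0]$. A radius $\xi\in(0,1/4]$ will be chosen later, and we set $\alpha=\kappa\xi^2/48$. We use three kinds of functions.
\begin{itemize}
\item Let $g$ solve $g'=-\sqrt{\gamma(g)}$ with $g(0)=g_0$, for $s\ge0$ and as long as $g>0$. Extend it affinely to a $C^1$ function on $\R$. Then $|g'|\le1/4$, and $g'$ is $1$-Lipschitz because $g''=\gamma'(g)/2$ on the non-affine part.
\item Let $h(\zeta)=\zeta^2/2$ for $0\le\zeta\le1/4$, continued with slope $1/4$. The gradient of $h(\|u\|)$ is $1$-Lipschitz and has norm at most $1/4$.
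\item Let $\mathrm{dist}_\theta(u)$ be the distance from $u$ to the ray $\{\zeta\hat\theta:\zeta\ge\xi\}$, and let $B_\theta=(1-4\,\mathrm{dist}_\theta^2/\xi^2)_+^2$. The gradient of $\mathrm{dist}_\theta^2$ is $2$-Lipschitz and has norm at most $\xi$ on the support of $B_\theta$. Hence $\nabla B_\theta$ is $48/\xi^2$-Lipschitz and has norm at most $8/\xi$.
\end{itemize}
For $\theta\ne\theta'$ and $\zeta,\zeta'\ge0$,
\[
\|\zeta\hat\theta-\zeta'\hat\theta'\|^2\ge\zeta^2+\zeta'^2-\zeta\zeta'\ge\max\{\zeta\zeta',\ 3\zeta'^2/4\}.
\]
So the sets $\{B_\theta>0\}$ are disjoint, and $B_{\theta'}$ vanishes near the whole half-line $\{\zeta\hat\theta:\zeta\ge0\}$.

Let $w=(s,u)$ and $w_0=0$. For an input $x=(i,\sigma,j,b)$ with $i,j\in[d]$ and signs $\sigma,b$, define
\[
f(w;x)=g(s)-(1-\kappa)h(\|u\|)-\frac{\sigma u_i}{4}+b\,\alpha\Psi_j(u),\qquad\Psi(u)=\sum_{\theta\in\Theta}B_\theta(u)\,\theta .
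\]
Then $\|\nabla f\|\le3/4+8\alpha/\xi\le1$. The variables $s$ and $u$ are separated, and $\nabla_uf$ has Lipschitz constant at most $1-\kappa+48\alpha/\xi^2=1$. So Assumption~\ref{ass}(i) holds with $H=1$.

Under $P_\theta$, let $i,j,b$ be independent and uniform, and let $\sigma=\theta_i$ and $y=b\alpha\theta_j$. Averaging over $b$ gives $F_\theta(w)\ge\frac{\alpha^2}{2d}\|\Psi(u)-\theta\|^2$. Lemma~\ref{lem:decode} therefore gives a lower bound of order $\xi^4$. It remains to find how large $\xi$ can be while Assumption~\ref{ass}(ii) holds.

\paragraph{The flow of this model.} Put $\zeta_0=1/(4\sqrt d)$, $\varphi(\zeta)=(1-\kappa)h(\zeta)+\zeta_0\zeta$ and $\beta(\zeta)=B_\theta(\zeta\hat\theta)$. The function $\beta$ is non-decreasing, and equals $1$ for $\zeta\ge\xi$. At $w=(s,\zeta\hat\theta)$ with $\zeta\ge0$, the residual is $R_1-b\theta_jR_2$, where
\[
R_1=g(s)-\varphi(\zeta),\qquad R_2=\alpha(1-\beta(\zeta)).
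\]
Thus $2F_\theta=R_1^2+R_2^2$. Since $\E[\theta_i\mathbf e_i]=\hat\theta/\sqrt d$, the gradient $\nabla_uF_\theta$ at such a point is parallel to $\hat\theta$. So, as long as $\zeta\ge0$, the flow is given by
\[
\dot s=-R_1g'(s),\qquad\dot\zeta=R_1\varphi'(\zeta)+\alpha\beta'(\zeta)R_2 .
\]
Define $\Gamma(p)=\int_p^{g_0}dp'/\gamma(p')$. We claim that Assumption~\ref{ass}(ii) holds with $r=r_{a,q}$ provided that
\begin{align}\label{cond}
2\varphi(\xi)<g_0\qquad\text{and}\qquad1+\xi/\zeta_0<\exp\big((1-\kappa)\,\Gamma(2\varphi(\xi))\big).
\end{align}

Write $G=g(s)$, so that $\dot G=-R_1\gamma(G)$. Let $\tau_*$ be the first time at which $\zeta=\xi$ or $G=2\varphi(\xi)$. Until then $R_1\ge\varphi(\xi)>0$ and $\dot\zeta\ge(1-\kappa)R_1(\zeta+\zeta_0)$, so $\tau_*$ is finite. Substituting $R_1=-\dot G/\gamma(G)$ and integrating gives
\[
1+\zeta/\zeta_0\ge\exp\big((1-\kappa)\Gamma(G)\big)\qquad\text{on }[0,\tau_*].
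\]
By (\ref{cond}), this rules out $G=2\varphi(\xi)$ at time $\tau_*$. Hence $\zeta(\tau_*)=\xi$. From then on $R_2=0$ and $\dot R_1=-R_1(g'^2+\varphi'^2)$, so $R_1$ stays positive and $\zeta$ keeps increasing.

At all times we therefore have $G\ge R_1>0$ and
\[
\dot R_1=-R_1\gamma(G)-\varphi'(\zeta)\dot\zeta\le-R_1\gamma(R_1).
\]
Equivalently, $\frac{d}{d\tau}R_1^{-1/q}\ge a'^{-1/q}$, which gives $R_1\le\min\{g_0,a'\tau^{-q}\}$. Before $\tau_*$ we have $R_2\le\alpha\le\kappa\varphi(\xi)\le\kappa R_1$, and afterwards $R_2=0$. So $\sqrt{2F_\theta}\le(1+\kappa)R_1\le r_{a,q}$ along the flow, as claimed.

\paragraph{Choice of the radius.} If $\xi\ge\zeta_0$, then $2\varphi(\xi)\le3\xi^2$. For such $\xi$, condition (\ref{cond}) follows from
\[
3\xi^2<g_0\qquad\text{and}\qquad 8\xi\sqrt d<\exp\big((1-\kappa)\Gamma(3\xi^2)\big).
\]

If $q<1$, then $\Gamma(p)=\Omega(p^{-(1-q)/q})$ as $p\to0$. So $\xi^2=c(\log d)^{-q/(1-q)}$ is admissible for small $c$ and large $d$. The risk is then $\Omega((\log n)^{-2q/(1-q)})$.

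If $q=1$, then $\Gamma(p)=a'\log(g_0/p)$. With $a''=(1-\kappa)a'$, the choice $\xi^2=c\,d^{-1/(1+2a'')}$ is admissible for small $c$ and large $d$. The risk is then $\Omega(n^{-2/(1+2a'')})$. Since $a''\to a$ as $\kappa\to0$, this completes the proof. \qed

\section{Conclusions}
We have determined how the infinite-data learning curve of a smooth non-convex model limits learning from $n$ examples. When its risk decays as $\tau^{-p}$ with $p>2$, multi-epoch SGD improves the worst-case risk from $1/n$ to $\widetilde O(1/n^2)$ over $n$ epochs, which is optimal up to a logarithm. The epochs serve to average out the noise of early training, and warm-up achieves the same effect in one pass. When $p<2$, no algorithm can guarantee a polynomial rate.

These are worst-case statements for problems without label noise. The problem in Theorem~\ref{thm:slow} depends on the learning rates, the schedule (\ref{warm}) uses the bound $r$, and particular architectures may be easier than our hard model for $q\le1$. The exact exponent for $q=1$ and $a\le1/2$ remains open.

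\appendix
\section{Results for Linear Models}
When $H=0$, perturbations are not amplified, and the rates stay polynomial for all $q$. The next result requires nothing of the features except boundedness.

\begin{thm}[Linear Models]\label{thm:linear}
Let $n\ge14$. On $\C(0,r)$, one-pass SGD with the learning rates (\ref{warm}) and $T=n/14$ satisfies, with probability at least $1-\delta$,
\[
F(\wh)\le\frac{C(\delta)}{n^2}\Big(1+\int_0^nr\Big)^2 .
\]
For $r=r_{a,q}$, this is $O(n^{-2\min\{q,1\}})$, with an additional factor $\log^2n$ if $q=1$. For every algorithm, there is a problem in $\C(0,r_{a,q})$ on which its risk is $\Omega(n^{-2\min\{q,1\}})$ with probability at least $1/2$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:linear}}
The upper bound is Theorem~\ref{thm:warm} with $\Phi=1+\int_0^Tr$ and $r(T/3)\le3\Phi/T$.

The linear problem in the proof of Theorem~\ref{thm:minimax} has an exponentially convergent flow, so it gives the lower bound $\Omega(n^{-2})$ for every $q$. For $q<1$, let $d=16n$, $w_0=0$ and $f(w;x)=\langle w,x\rangle$. Draw $i\in[d]$ uniformly, and let $x=\mathbf e_i$ and $y=\alpha\theta_i$, where $\alpha=\min\{1,a\}\,d^{-q}$. Then $\sqrt{2F_\theta(v(\tau))}=\alpha e^{-\tau/d}\le r_{a,q}(\tau)$ and $F_\theta(w)=\|w-\alpha\theta\|^2/(2d)$. Lemma~\ref{lem:decode} gives the bound $\Omega(n^{-2q})$. \qed

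\end{document}
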